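\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf On the smallest $p$-values attainable by the moment generating function test of normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the $p$-value of Zghoul's test of normality can be. For a fixed tuning parameter $\beta>2$ and an alternative with sufficiently light tails, it is of exact order $n^{1-\beta}/\sqrt{\log n}$. Suppose next that the alternative has finite moments of all orders, and that its first non-normal standardized moment has order $k$. Then the supremum of $-\log p$ over all $\beta>2$ is, in probability, asymptotic to a constant multiple of $n^{2/3}$ if $k=3$, of $n^{1/2}$ if $k=4$, and of $(n\log^{k-3}n)^{1/(k-2)}$ if $k\ge5$. We find the constants and optimal choices of $\beta$. No even weight $w$ for which $\e^{2t^2}w(t)$ is non-increasing in $|t|$ improves these powers of $n$.
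\end{abstract}

\section{Introduction}

Tests of normality that use the moment generating function have received much attention in the last decade, see \cite{HK}, \cite{HJ}, \cite{HV} and the survey \cite{EH}. This paper asks how much evidence against normality their prototype, the test of Zghoul \cite{Z}, is able to deliver.

Let $X_1,X_2,\ldots$ be i.i.d.\ with a continuous distribution, and let $H_0$ be the hypothesis that this distribution is normal. Write $\Xb$ for the sample mean, and put $S_n^2=n^{-1}\sum_{i=1}^n(X_i-\Xb)^2$ and $Y_i=(X_i-\Xb)/S_n$. With $M_n(t)=n^{-1}\sum_{i=1}^n\e^{tY_i}$ and $M_0(t)=\e^{t^2/2}$, the test rejects $H_0$ for large values of
\begin{equation}\label{stat}
T_{n,\beta}=n\int_\RR\big(M_n(t)-M_0(t)\big)^2\e^{-\beta t^2}\dd t,\qquad\beta>2.
\end{equation}
All distributions considered below have finite variance. By affine invariance, we always take $\BE X_1=0$ and $\BE X_1^2=1$. Let $\PP_0$ denote probability under $H_0$. The exact $p$-value of the test is
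\[
p_{n,\beta}=\PP_0(T_{n,\beta}\ge x)\big|_{x=T_{n,\beta}}.
\]

Henze and Koch \cite{HK} obtained the limit null law of $T_{n,\beta}$ and proved consistency against alternatives with an everywhere finite moment generating function. Thus $p_{n,\beta}\to0$ under such alternatives. They also showed that, for fixed $n$, the test turns into the skewness test as $\beta\to\infty$. These results were extended to the multivariate case in \cite{HJ}. The rate at which a $p$-value tends to zero is the basis of Bahadur's comparison of tests \cite{B}, and one usually expects it to be exponential. Exact Bahadur slopes of the Lilliefors and Cram\'er--von Mises tests of normality are given in \cite{A}. Approximate slopes of the Epps--Pulley test \cite{EP} and of related tests are given in \cite{EH2} and \cite{MMO}. We know of no earlier work on the large deviations of $T_{n,\beta}$.

Our aim is to find out how far the statement $p_{n,\beta}\to0$ can be strengthened. For fixed $\beta$ and alternatives with $\BE\exp(X_1^2/(2\beta))<\infty$, the decay turns out to be merely polynomial. One does better by letting $\beta$ grow with $n$, but only up to a point. Suppose that $X_1$ is non-normal with finite moments of all orders, and let $k$ be the order of its first moment that differs from the normal one. We show that, in probability,
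\begin{equation}\label{main}
-\log\inf_{\beta>2}p_{n,\beta}\ \sim\ \mathrm{const}\cdot
\begin{cases}
n^{2/3},&k=3,\\
n^{1/2},&k=4,\\
(n\log^{k-3}n)^{1/(k-2)},&k\ge5.
\end{cases}
\end{equation}
The constant is explicit for $k\neq4$, and it is given by a finite-dimensional variational problem for $k=4$. In particular, the exact Bahadur slope at these alternatives is zero for every sequence of tuning parameters.

The reason is that a normal sample can imitate an alternative in two ways. It can contain one outlier, which is cheap if $\beta$ is small. It can also be slightly skewed as a whole, which is cheap if $\beta$ is large. For sums of independent variables, the competition between one big jump and a Gaussian deviation goes back to A.\,V.~Nagaev \cite{N1}, see also \cite{N2} and \cite{BKLP}, and we use the truncation method of that literature. That extreme observations can destroy exponential rates is known for weighted Kolmogorov--Smirnov statistics \cite{GS}. Here, both effects have to be evaluated for estimated parameters and uniformly in $\beta$.

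Section \ref{secfixed} treats fixed $\beta$, and Section \ref{secinfty} gives the null tail as $\beta\to\infty$. We prove (\ref{main}) in Section \ref{secbest} and turn to other weight functions in Section \ref{secweights}. The proof of a technical lemma is postponed to Section \ref{seclemma}, and Section \ref{secrem} contains remarks and open problems.

\section{Large deviations of $T_{n,\beta}$ for fixed $\beta$}\label{secfixed}

Throughout, $b=2\beta$, and $m_j$ is the $j$th moment of N$(0,1)$. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line. We work in the space ${\cal H}=L^2(\RR,\mathrm{N}(0,1))$ of functions of a variable $s$, with norm $\|\cdot\|$. Put
\[
\chi_x(s)=\exp(xs/\sqrt b),\qquad\chi_*(s)=M_0(s/\sqrt b).
\]
Then $\|\chi_x\|=\e^{x^2/b}$ and $\|\chi_*\|=(1-2/b)^{-1/4}\le2$. Substituting $t=s/\sqrt b$ in (\ref{stat}) gives
\begin{equation}\label{TD}
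T_{n,\beta}=\frac1n\sqrt{\frac\pi\beta}\,\|D_{n,b}\|^2,\qquad D_{n,b}=\sum_{i=1}^n\chi_{Y_i}-n\chi_*.
\end{equation}
We will use Bernstein's inequality in a separable Hilbert space, see \cite{P}. If $U_1,\ldots,U_n$ are independent and centred, $\|U_i\|\le H$ and $\sum_i\BE\|U_i\|^2\le v$, then
\begin{equation}\label{bern}
\PP\Big(\Big\|\sum_{i=1}^nU_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2v+2Hr}\Big),\qquad r>0.
\end{equation}

\begin{theo}\label{thfixed}
For fixed $\beta>2$ and $x>0$,
\[
\PP_0(T_{n,\beta}\ge nx)\sim\frac{(\pi/\beta)^{\beta/4}}{\sqrt{\pi\beta}}\;x^{-\beta/2}\,\frac{n^{1-\beta}}{\sqrt{\log n}}.
\]
\end{theo}

\begin{coro}\label{corfixed}
Fix $\beta>2$, and let $X_1$ be non-normal with $\BE\exp(X_1^2/(2\beta))<\infty$. Then $\Delta=\int_\RR(\BE\e^{tX_1}-M_0(t))^2\e^{-\beta t^2}\dd t$ is positive and finite, and
\[
n^{\beta-1}\sqrt{\log n}\;p_{n,\beta}\to\frac{(\pi/\beta)^{\beta/4}}{\sqrt{\pi\beta}}\,\Delta^{-\beta/2}\quad\mbox{in probability.}
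\]
\end{coro}

{\sc Proof.} We first recall the big jump principle. Let $U_1,U_2,\ldots$ be i.i.d.\ centred elements of a separable Hilbert space, and let $\PP(\|U_1\|>u)$ be regularly varying with index $-\beta<-2$. With $\pi_n=n\PP(\|U_1\|>n)$,
\begin{equation}\label{jump}
\PP\Big(\Big\|\sum_{i=1}^nU_i\Big\|\ge nr\Big)\sim r^{-\beta}\pi_n,\qquad r>0.
\end{equation}
Indeed, fix $\eps>0$ and put $U_i'=U_i{\bf1}\{\|U_i\|\le n^{3/4}\}$. Since $\BE U_1'\to0$, (\ref{bern}) gives $\PP(\|\sum_iU_i'\|>\eps n)=o(\pi_n)$. The probability that two of the $\|U_i\|$ exceed $n^{3/4}$ is at most $n^{2-3\beta/2+o(1)}=o(\pi_n)$. Outside these two events, $\|\sum_iU_i\|$ and $\max_i\|U_i\|$ differ by at most $\eps n+n^{3/4}$. As $\PP(\max_i\|U_i\|>nr)\sim r^{-\beta}\pi_n$, (\ref{jump}) follows.

Now let $\xi_i=\|\chi_{X_i}\|$. Under $H_0$,
\[
\PP_0(\xi_1>u)=\PP_0\big(|X_1|>\sqrt{b\log u}\big)\sim\frac{u^{-\beta}}{\sqrt{\pi\beta\log u}}\quad(u\to\infty).
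\]
Hence (\ref{jump}) applies both to $U_i=\chi_{X_i}-\chi_*$ and to $U_i=\xi_i-\BE\xi_i$, with $\pi_n\sim n^{1-\beta}/\sqrt{\pi\beta\log n}$.

To pass to the residuals, let $E_n$ be the event that $|\Xb|+|S_n-1|\le n^{-1/3}$ and $\max_i|X_i|\le\log n$. The probability $\PP_0(E_n^c)$ tends to zero faster than any power of $n$. On $E_n$ we have $|Y_i-X_i|\le Cn^{-1/3}\log n$. Since $\|\partial\chi_x/\partial x\|\le(1+|x|)\e^{x^2/b}$, it follows that, on $E_n$ and for large $n$,
\begin{equation}\label{resid}
\Big\|D_{n,b}-\sum_{i=1}^n(\chi_{X_i}-\chi_*)\Big\|\le n^{-1/4}\sum_{i=1}^n\xi_i.
\end{equation}
By (\ref{jump}) with arbitrarily large $r$, the right-hand side exceeds $\eps n$ with probability $o(\pi_n)$. Therefore $\PP_0(\|D_{n,b}\|\ge nr)\sim r^{-\beta}\pi_n$. Taking $r=x^{1/2}(\beta/\pi)^{1/4}$ proves the theorem.

In the setting of the corollary, $\BE\xi_1<\infty$ and $\PP(E_n)\to1$. The law of large numbers in ${\cal H}$ and (\ref{resid}) yield $T_{n,\beta}/n\to\Delta<\infty$ in probability. Moreover, $\Delta>0$ by the uniqueness theorem for moment generating functions. The assertion follows from Theorem \ref{thfixed} and monotonicity in $x$. \qed

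\section{The case $\beta\to\infty$}\label{secinfty}

Since $\sum_iY_i=0$ and $\sum_iY_i^2=n$, we have
\begin{equation}\label{series}
D_{n,b}(s)=\sum_{j\ge3}\frac{Z_j\,s^j}{j!\,b^{j/2}},\qquad Z_j=\sum_{i=1}^nY_i^j-nm_j.
\end{equation}
Notice that $\|s^j\|^2=(2j-1)!!\le2^jj!$. All inner products of monomials in ${\cal H}$ are nonnegative. Consequently, for series that converge absolutely in ${\cal H}$,
\begin{equation}\label{mono}
|c_j|\le c_j'\ \mbox{ for all }j\quad\Longrightarrow\quad\Big\|\sum_jc_js^j\Big\|\le\Big\|\sum_jc_j's^j\Big\|.
\end{equation}
Taylor's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{taylor}
\Big\|\e^{us}-\sum_{j<r}\frac{(us)^j}{j!}\Big\|\le C_r|u|^r\e^{2u^2},\qquad u\in\RR,\ r\ge1.
\end{equation}
Let $\psi(z)=\e^z-1-z-z^2/2$ and $\Psi(u)=\|\psi(us)\|$ for $u\ge0$. By (\ref{mono}), $\Psi$ is increasing, and
\begin{equation}\label{Psi}
\Psi(u)\ge\max\Big(\frac{\sqrt{15}}6u^3,\frac{\sqrt{105}}{24}u^4\Big).
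\end{equation}
Furthermore, $\Psi(u)\sim\sqrt{15}\,u^3/6$ as $u\to0$, and $\log\Psi(u)\sim u^2$ as $u\to\infty$.

For $b>0$ and $g,y,L\ge0$, define
\begin{align*}
q_{n,b}(g,y)&=\Big\|\sqrt{\frac n6}\,\frac{g\,s^3}{b^{3/2}}+\psi\Big(\frac{ys}{\sqrt b}\Big)\Big\|,\\
Q_{n,b}(L)&=\max\big\{q_{n,b}(g,y):\ g,y\ge0,\ g^2+y^2\le2L\big\}.
\end{align*}
One should think of $g$ as the standardized skewness of the bulk of the sample and of $y$ as an outlier. We drop the indices $n,b$ when no confusion can arise. By (\ref{mono}), $q$ is non-decreasing in each argument, and
\begin{equation}\label{scale}
q(zg,zy)\ge z\,q(g,y),\qquad Q(zL)\ge\sqrt z\,Q(L)\qquad(z\ge1).
\end{equation}
Thus $Q$ is a continuous, strictly increasing bijection of $[0,\infty)$. Finally,
\begin{equation}\label{AB}
\max\big(A(L),B(L)\big)\le Q(L)\le A(L)+B(L),
\end{equation}
where $A(L)=\sqrt{5nL}\,b^{-3/2}$ and $B(L)=\Psi(\sqrt{2L/b})$.

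The next result puts no restriction on the speed at which $\beta$ grows.

\begin{theo}\label{thtail}
Let $b=b_n\to\infty$ and $L=L_n\to\infty$, with $L=O(n^{3/4})$. Then
\[
-\log\PP_0\big(\|D_{n,b}\|\ge Q_{n,b}(L)\big)\sim L.
\]
\end{theo}

To separate the outliers from the bulk, fix $\theta\in(0,1)$, and put $K=4/(1-\theta)$, $\lambda=\sqrt{K\log n}$ and $I=\{i\le n:|X_i|>\lambda\}$. Let
\[
G=\frac1{\sqrt{6n}}\sum_{i\notin I}(X_i^3-3X_i),\qquad V=\sum_{i\in I}X_i^2,\qquad Z_j'=\sum_{i\notin I}Y_i^j-nm_j.
\]
The following lemma does not involve $\beta$. It is proved in Section \ref{seclemma}.

\begin{lem}\label{lem}
Let $L\to\infty$ with $L=O(n^{3/4})$.
\begin{enumerate}
\item[a)] $\PP_0(G^2+V\ge2\theta L)\le\exp(-(\theta^2+o(1))L)$.
\item[b)] Let $g=g_n\ge0$ and $y=y_n\in\{0\}\cup(\lambda,\infty)$ satisfy $g^2+y^2\le2L$. Let $\Gamma_n$ be the intersection of $\{g\le G\le g+\sqrt L\}$ with $\{I=\emptyset\}$ if $y=0$, and with $\{I=\{1\},\ y\le X_1\le y+1\}$ otherwise. Then $\PP_0(\Gamma_n)\ge\exp(-(1+o(1))L)$.
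\item[c)] There are a constant $C$ and events $\Omega_n$ such that, for large $n$, $\PP_0(\Omega_n^c)\le\e^{-2L}$ and, on $\Omega_n\cap\{G^2+V\le9L\}$,
\[
|Y_i/X_i-1|\le C\sqrt{L/n}\quad(i\in I),\qquad|Z_3'-\sqrt{6n}\,G|\le CL,
\]
\[
|Z_j'|\le C^j\sqrt{j!\,nL}\quad\mbox{for all }j\ge4.
\]
\end{enumerate}
\end{lem}

For large $n$ we have $G^2+V\le9L$ on $\Gamma_n$. So the bounds in c) hold on $\Gamma_n\cap\Omega_n$, and
\begin{equation}\label{GO}
\PP_0(\Gamma_n\cap\Omega_n)\ge\exp(-(1+o(1))L).
\end{equation}

{\sc Proof of Theorem \ref{thtail}.} On $\Omega_n\cap\{G^2+V\le9L\}$, (\ref{series}) and part c) give
\begin{equation}\label{decomp}
D_{n,b}=\sqrt{\frac n6}\,\frac{G\,s^3}{b^{3/2}}+\sum_{i\in I}\psi\Big(\frac{Y_is}{\sqrt b}\Big)+r_n,
\end{equation}
where
\[
\|r_n\|\le\frac{CL}{b^{3/2}}+\sqrt{nL}\sum_{j\ge4}\Big(C\sqrt{2/b}\Big)^j=o(A(L))=o(Q(L)).
\]

For the upper bound, suppose that $\Omega_n$ occurs and $G^2+V<2\theta L$. Put $y=(\sum_{i\in I}Y_i^2)^{1/2}$. Then $y^2\le(1+o(1))V$, and $|\sum_{i\in I}Y_i^j|\le y^j$ for $j\ge3$. By (\ref{mono}) and (\ref{scale}),
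\[
\|D_{n,b}\|\le q(|G|,y)+\|r_n\|\le\big(\sqrt\theta+o(1)\big)Q(L)<Q(L)
\]
for large $n$. Part a) now yields $\PP_0(\|D_{n,b}\|\ge Q(L))\le\exp(-(\theta^2+o(1))L)$.

For the lower bound, let $(g,y)$ attain the maximum that defines $Q(L)$. We apply the lemma with $L/\theta$ in place of $L$. In part b), we use the pair $(g/\sqrt\theta,y/\sqrt\theta)$ if $y>\lambda$, and the pair $(g/\sqrt\theta,0)$ otherwise. In the first case, $G\ge\theta^{-1/4}g$ and $Y_1\ge\theta^{-1/4}y$ on $\Gamma_n\cap\Omega_n$ for large $n$. In the second case, (\ref{taylor}) gives
\[
\Psi(y/\sqrt b)\le C\lambda^3b^{-3/2}\e^{2\lambda^2/b}=n^{o(1)}b^{-3/2}=o(Q(L)),
\]
so that $q(g,0)=(1-o(1))Q(L)$. In both cases, (\ref{decomp}) and (\ref{scale}) show that, on $\Gamma_n\cap\Omega_n$ and for large $n$,
\[
\|D_{n,b}\|\ge\big(\theta^{-1/4}-o(1)\big)Q(L)\ge Q(L).
\]
By (\ref{GO}), this event has probability at least $\exp(-(1+o(1))L/\theta)$. Letting $\theta\uparrow1$ completes the proof. \qed

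\section{The smallest attainable $p$-value}\label{secbest}

In this and the next section we assume
\begin{equation}\label{alt}
X_1\mbox{ is non-normal, and }\BE|X_1|^j<\infty\mbox{ for each }j\ge1.
\end{equation}
This covers every alternative in the consistency theorem of \cite{HK}. Since the normal law is determined by its moments, there is a smallest $k\ge3$ such that
\[
\kappa:=\BE X_1^k-m_k\ne0.
\]
Each $k\ge3$ occurs: add to the normal density a small multiple of the $k$th Legendre polynomial, restricted to $[-1,1]$. For $b>0$, put
\[
a=\frac{\kappa^2(2k-1)!!}{5\,(k!)^2},\qquad\sigma_n(b)=\sqrt{5a}\;n\,b^{-k/2},\qquad J_n(b)=Q_{n,b}^{-1}\big(\sigma_n(b)\big).
\]
From (\ref{AB}) we obtain
\begin{equation}\label{Jup}
J_n(b)\le\min\Big(anb^{3-k},\ \frac b2\big[\Psi^{-1}(\sigma_n(b))\big]^2\Big).
\end{equation}
Together with (\ref{Psi}), this implies $J_n(b)\le Cn^{2/3}$ for all $b\ge1$.

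\begin{theo}\label{thunif}
Assume {\rm(\ref{alt})}, and fix $\delta\in(0,1/2]$.
\begin{enumerate}
\item[a)] For each sequence $\omega_n\to\infty$,
\[
\sup_{\beta\ge n^\delta}\frac{\big|-\log p_{n,\beta}-J_n(2\beta)\big|}{J_n(2\beta)+\omega_n}\to0\quad\mbox{in probability.}
\]
\item[b)] With probability tending to one, $p_{n,\beta}\ge\exp(-3n^\delta\log n)$ for all $\beta\in(2,n^\delta]$.
\end{enumerate}
\end{theo}

{\sc Proof.} By (\ref{alt}), $R_n:=\max_i|Y_i|=o_\PP(n^\eps)$ for each $\eps>0$, and $\sum_i|Y_i|^j=O_\PP(n)$ for each $j$. Moreover, $Z_k/n\to\kappa$ in probability, and the delta method gives $Z_j=O_\PP(\sqrt n)$ for $j<k$.

a) Apply (\ref{taylor}) to each $\chi_{Y_i}$, and to $\chi_*$, which is the N$(0,1)$-average of the $\chi_x$. It follows that the terms with $j>k$ in (\ref{series}) have a sum of norm $O_\PP(nb^{-(k+1)/2})$, uniformly in $b\ge2n^\delta$. Hence, uniformly in these $b$,
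\begin{equation}\label{signal}
\|D_{n,b}\|=\sigma_n(b)(1+o_\PP(1))+O_\PP\big(\sqrt n\,b^{-3/2}\big).
\end{equation}
We may assume $\omega_n\le\log n$. Fix $\eps\in(0,1/2)$, write $J=J_n(b)$, and put $L^+=(1+\eps)J+\eps\omega_n$. By (\ref{scale}) and (\ref{AB}),
\[
\sigma_n(b)=Q(J)\le\frac{Q(L^+)}{\sqrt{1+\eps}},\qquad\sqrt n\,b^{-3/2}\le\frac{Q(L^+)}{\sqrt{5\eps\omega_n}}.
\]
So, with probability tending to one, $\|D_{n,b}\|\le Q(L^+)$ for all $b\ge2n^\delta$. Theorem \ref{thtail} holds for arbitrary sequences, and therefore uniformly in $b\ge2n^\delta$ and $\eps\omega_n/2\le L\le n^{3/4}$. We conclude that $-\log p_{n,\beta}\le(1+o(1))L^+$ for all $\beta\ge n^\delta$.

For those $b$ with $J\ge\eps\omega_n$, we have $Q((1-\eps)J)\le\sqrt{1-\eps}\,\sigma_n(b)$ and $\sqrt n\,b^{-3/2}\le\sigma_n(b)/\sqrt{5\eps\omega_n}$. The same argument gives $-\log p_{n,\beta}\ge(1-\eps-o(1))J$, simultaneously for all these $b$. For the remaining $b$, trivially $-\log p_{n,\beta}\ge J-\eps\omega_n$. This proves a).

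b) Suppose $R_n^2\le n^\delta$ and $4<b\le2n^\delta$. The observed value of $\|D_{n,b}\|$ is then at most $3n\exp(n^\delta/b)$. Since the functions $\chi_x$ are positive, every sample satisfies $\|D_{n,b}\|\ge\exp(Y_1^2/b)-2n$. Hence any sample with $Y_1^2\ge n^\delta+2n^\delta\log(5n)$ gives at least the observed value. Apply Lemma \ref{lem} with $\theta=1/2$, $L=2n^\delta\log n$, $g=0$ and $y=\sqrt{2L}$. For large $n$, all samples in $\Gamma_n\cap\Omega_n$ have this property, and (\ref{GO}) finishes the proof. \qed

We come to the main result. For $k=4$, put $\gamma(\kappa)=\sup_{\rho>0}J_1(\rho)$, that is,
\[
\gamma(\kappa)=\sup_{\rho>0}\ \min\bigg\{\frac{g^2+y^2}2:\ g,y\ge0,\ \Big\|\frac{g\,s^3}{\sqrt{6\rho^3}}+\psi\Big(\frac{ys}{\sqrt\rho}\Big)\Big\|\ge\frac{\sqrt{105}\,|\kappa|}{24\rho^2}\bigg\}.
\]
The proof below shows that the supremum is attained at some $\rho_*$, and that $0<\gamma(\kappa)\le\sqrt{|\kappa|}/2$. For $k\ge5$, put $d=(k-4)/(4k-8)$.

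\begin{theo}\label{thmain}
Assume {\rm(\ref{alt})}, and let
\[
\Lambda_n=\begin{cases}
\frac12\,(|\kappa|\,n)^{2/3},&k=3,\\[1mm]
\gamma(\kappa)\sqrt n,&k=4,\\[1mm]
\big(a\,n\,(d\log n)^{k-3}\big)^{1/(k-2)},&k\ge5.
\end{cases}
\]
Then
\[
-\frac1{\Lambda_n}\log\inf_{\beta>2}p_{n,\beta}\to1\quad\mbox{in probability.}
\]
Moreover, $-\Lambda_n^{-1}\log p_{n,\beta_n}\to1$ in probability for $\beta_n=b_n/2$, where
\[
\frac{b_n}{n^{2/3}}\to\infty\ \ (k=3),\qquad b_n=\rho_*\sqrt n\ \ (k=4),\qquad b_n=\Big(\frac{an}{d\log n}\Big)^{1/(k-2)}\ \ (k\ge5).
\]
\end{theo}

{\sc Proof.} Use Theorem \ref{thunif} with $\delta=1/k$ and $\omega_n=\log n$. Since $n^\delta\log n=o(\Lambda_n)$, it suffices to show
\[
\sup_{b\ge1}J_n(b)\le(1+o(1))\Lambda_n\qquad\mbox{and}\qquad J_n(b_n)\ge(1-o(1))\Lambda_n.
\]
Fix $\eps\in(0,1)$.

\emph{The case $k=3$.} Here $\sigma_n(b)=\sqrt{15}\,|\kappa|nb^{-3/2}/6$, so (\ref{Jup}) and (\ref{Psi}) give $J_n(b)\le\Lambda_n$ for each $b$. For $b=b_n$ and $L=(1-\eps)\Lambda_n$, we have $L/b\to0$. Therefore $B(L)\sim(1-\eps)^{3/2}\sigma_n(b_n)$, while $A(L)=o(\sigma_n(b_n))$. By (\ref{AB}), $J_n(b_n)>L$ for large $n$.

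\emph{The case $k=4$.} The definitions give $Q_{n,\rho\sqrt n}(\ell\sqrt n)=Q_{1,\rho}(\ell)$ and $\sigma_n(\rho\sqrt n)=\sigma_1(\rho)$. Hence
\[
J_n(\rho\sqrt n)=\sqrt n\,J_1(\rho),\qquad\rho>0.
\]
The function $J_1$ is positive. It is continuous because $Q_{1,\rho}(\ell)$ is jointly continuous and strictly increasing in $\ell$. By (\ref{Jup}), $J_1(\rho)\le a/\rho$, and $J_1(\rho)=O(\rho\log(1/\rho))$ as $\rho\to0$. So $J_1$ attains its supremum, and both claims follow. The bound $J_1(\rho)\le\sqrt{|\kappa|}/2$ comes from (\ref{Jup}) and the second term in (\ref{Psi}).

\emph{The case $k\ge5$.} Our choice of $b_n$ gives
\[
\Lambda_n=anb_n^{3-k}=d\,b_n\log n,\qquad\log\sigma_n(b_n)\sim2d\log n.
\]
If $b\ge b_n$, then $J_n(b)\le\Lambda_n$ by (\ref{Jup}). If $b=b_n/z$ with $z\ge1$, then, uniformly in $z$,
\begin{align*}
\log B\big((1+\eps)\Lambda_n\big)&\sim2(1+\eps)\,d\,z\log n,\\
\log\sigma_n(b)&=\log\sigma_n(b_n)+\tfrac k2\log z\le(2d+o(1))\,z\log n.
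\end{align*}
Thus $J_n(b)\le(1+\eps)\Lambda_n$ for all these $b$ and large $n$. Finally, for $b=b_n$ and $L=(1-\eps)\Lambda_n$,
\[
A(L)=\sqrt{1-\eps}\,\sigma_n(b_n),\qquad B(L)=\sigma_n(b_n)^{1-\eps+o(1)}=o(\sigma_n(b_n)).
\]
By (\ref{AB}), $J_n(b_n)>L$ for large $n$. \qed

In terms of power, the theorem says the following. At level $\exp(-(1+\eps)\Lambda_n)$, the probability that even one of the tests $T_{n,\beta}$, $\beta>2$, rejects tends to zero. At level $\exp(-(1-\eps)\Lambda_n)$, the power of the test with parameter $\beta_n$ tends to one.

\section{Other weight functions}\label{secweights}

One might suspect that the slow rates are caused by the Gaussian shape of the weight. Let ${\cal W}$ be the class of even functions $w:\RR\to[0,\infty)$, not almost everywhere zero, for which $\e^{2t^2}w(t)$ is non-increasing on $[0,\infty)$. This class contains the weights in (\ref{stat}), their mixtures, and their restrictions to symmetric intervals. Let $p_{n,w}$ be the exact $p$-value of $n\int(M_n-M_0)^2w\dd t$. Put $\nu=2/3$ if $k=3$, and $\nu=1/(k-2)$ if $k\ge4$.

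\begin{theo}\label{thweights}
Under {\rm(\ref{alt})},
\[
-\log\inf_{w\in{\cal W}}p_{n,w}=n^{\nu+o_\PP(1)}.
\]
\end{theo}

{\sc Proof.} By Theorem \ref{thmain}, only an upper bound is needed. Fix $\eps\in(0,1/48)$, and put $L=n^{\nu+4\eps}$ and $t_0=n^{-\nu/2-\eps}$. Apply Lemma \ref{lem} with $\theta=1/2$ and $g=y=\sqrt L$. Write $f$ for the function $M_n-M_0$ of the observed sample, and $f_0$ for that of an arbitrary sample in $\Gamma_n\cap\Omega_n$. We claim that, with probability tending to one, each such $f_0$ satisfies
\begin{equation}\label{dom}
\int_0^\tau f_0^2(t)\e^{-2t^2}\dd t\ge\int_{-\tau}^\tau f^2(t)\e^{-2t^2}\dd t\qquad\mbox{for all }\tau\in(0,\infty].
\end{equation}
Every $w\in{\cal W}$ is almost everywhere a mixture of the weights $\e^{-2t^2}{\bf1}\{|t|<\tau\}$. So (\ref{dom}) and (\ref{GO}) imply $\inf_wp_{n,w}\ge\e^{-2L}$, which proves the theorem.

By Taylor's theorem and the first paragraph of the proof of Theorem \ref{thunif}, the observed sample satisfies, with probability tending to one,
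\begin{equation}\label{obs}
R_n^2\le n^\eps,\qquad|f(\pm t)|\le t^3\big(n^{-1/2}+t_0^{k-3}\big)\log n\quad(0\le t\le t_0).
\end{equation}
Assume (\ref{obs}), and let $n$ be large. In the rest of the proof, $Z_j$ and $Y_1$ refer to the sample in $\Gamma_n\cap\Omega_n$.

Choose a fixed odd $N\ge5$ with $t_0^{N-2}\le n^{-1/2}$. By Lemma \ref{lem}\,c),
\[
Z_3\ge(1-o(1))\big(\sqrt{6nL}+L^{3/2}\big),\qquad Z_j\ge-C\sqrt{nL}\quad(4\le j\le N).
\]
Since $\e^z\ge\sum_{j\le N}z^j/j!$ for all real $z$, we obtain for $0\le t\le t_0$
\[
f_0(t)\ge\frac1n\sum_{j=3}^N\frac{Z_jt^j}{j!}-Ct^{N+1}\ge\frac{t^3}7\Big(\sqrt{\frac Ln}+\frac{L^{3/2}}n\Big).
\]
If $k=3$, then $L^{3/2}/n=n^{6\eps}$. If $k\ge4$, then $\nu(k-3)=1-\nu$, and therefore $n^{-1/2}+t_0^{k-3}\le2n^{-2\eps}\sqrt{L/n}$. In either case, $f_0(t)\ge2|f(\pm t)|$ on $[0,t_0]$.

For $t_0\le t\le1$ we have $ty\ge n^\eps$, and so
\[
f_0(t)\ge n^{-1}\e^{tY_1}-2\ge\e^{ty/2}\ge2\big(\e^{tR_n}+2\big)\ge2|f(\pm t)|.
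\]
This proves (\ref{dom}) for $\tau\le1$. For $\tau>1$, integration over $[1/2,1]$ shows that the left-hand side of (\ref{dom}) is at least $\e^{y/2}/15$. The right-hand side is at most
\[
2\int_\RR\big(\e^{2|t|R_n}+\e^{t^2}\big)\e^{-2t^2}\dd t\le C\e^{R_n^2/2}.
\]
Since $R_n^2=o(y)$, (\ref{dom}) follows. \qed

\section{The proof of Lemma \ref{lem}}\label{seclemma}

In this section, the $X_i$ are standard normal.

a) Put $h(x)=(x^3-3x){\bf1}\{|x|\le\lambda\}/\sqrt6$. The variable $h(X_1)$ is symmetric and bounded by $\lambda^3$, and its variance tends to one. If $z=O(\sqrt L)$, then $z\lambda^3/\sqrt n\to0$, and hence
\begin{equation}\label{mgf}
\BE\exp\big(zh(X_1)/\sqrt n\big)=1+(1+o(1))\frac{z^2}{2n}.
\end{equation}
Furthermore,
\[
\BE\big[\e^{\theta X_1^2/2}{\bf1}\{|X_1|>\lambda\}\big]\le C\e^{-(1-\theta)\lambda^2/2}=Cn^{-2}.
\]
By independence,
\[
\BE\exp(zG+\theta V/2)\le\Big(1+(1+o(1))\frac{z^2}{2n}+\frac C{n^2}\Big)^n\le\exp\big(z^2/2+o(L)\big).
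\]
For fixed $u,v\ge0$, Markov's inequality with $z=\pm\sqrt{2uL}$ now gives
\[
\PP_0(G^2\ge2uL,\ V\ge2vL)\le\exp\big(-(u+\theta v+o(1))L\big).
\]
For each $\eps>0$, the event $\{G^2+V\ge2\theta L\}$ is covered by a fixed finite number of such events with $u+v\ge\theta-\eps$. This proves a).

b) Since $K>2$, we have $\PP_0(\max_i|X_i|\le\lambda)\to1$. Also, $\PP_0(y\le X_1\le y+1)\ge\exp(-y^2/2-C\sqrt L)$. So the requirement on $I$ and $X_1$ in the definition of $\Gamma_n$ has probability at least $\exp(-y^2/2-o(L))$.

Conditionally on this requirement, $\sqrt n\,G$ is a sum of $n$ or $n-1$ i.i.d.\ symmetric variables, bounded by $\lambda^3$, whose variance tends to one. As in (\ref{mgf}), the conditional expectation of $\exp(u\sqrt L\,G)$ equals $\exp((u^2/2+o(1))L)$ for each $u\in\RR$. By the G\"artner--Ellis theorem (\cite{DZ}, Theorem 2.3.6), $G/\sqrt L$ conditionally satisfies the large deviation principle with speed $L$ and rate function $u^2/2$. Passing to subsequences along which $g/\sqrt L$ converges, we see that $\{g\le G\le g+\sqrt L\}$ has conditional probability at least $\exp(-g^2/2-o(L))$. Since $g^2+y^2\le2L$, b) follows.

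c) To treat all $j$ at once, put $c=20K$ and define $\phi:\RR\to\ell^2$ by
\[
\phi(x)=\Big(\frac{x^j}{\sqrt{j!\,c^j}}\Big)_{j\ge0}.
\]
Then $\|\phi(x)\|_{\ell^2}=\e^{x^2/(2c)}$ and $\|\phi'(x)\|_{\ell^2}\le(1+|x|)\e^{x^2/(2c)}$. Let $\eta=\sqrt{L/n}$, and let $\Omega_n$ be the event that
\[
|\Xb|+|S_n-1|\le C_1\eta,\qquad\sum_{i\notin I}\e^{X_i^2/c}\le C_1n,
\]
\[
\Big\|\sum_{i\notin I}\phi(X_i)-n\BE\phi(X_1)\Big\|_{\ell^2}\le C_1\sqrt{nL}.
\]
The truncated summands in the last two conditions have norm at most $n^{1/20}$ and bounded second moments. By the Cauchy--Schwarz inequality, truncation changes $n\BE\phi(X_1)$ by at most $Cn\PP_0(|X_1|>\lambda)^{1/2}\le C$ in norm. Since $n^{1/20}\sqrt{nL}=o(n)$, inequality (\ref{bern}) and the usual normal and chi-square tail bounds give $\PP_0(\Omega_n^c)\le\e^{-2L}$, provided $C_1$ and $n$ are large.

On $\Omega_n$ we have $|Y_i-X_i|\le C\eta(1+|X_i|)$ for all $i$, which yields the first assertion. For $i\notin I$, this bound and $\eta\lambda^2\to0$ imply
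\[
\|\phi(Y_i)-\phi(X_i)\|_{\ell^2}\le C\eta(1+|X_i|)^2\e^{X_i^2/(2c)}\le C\eta\,\e^{X_i^2/c}.
\]
Summing over $i\notin I$, we obtain
\[
\Big\|\sum_{i\notin I}\phi(Y_i)-n\BE\phi(X_1)\Big\|_{\ell^2}\le C\sqrt{nL}.
\]
The $j$th coordinate of this vector is $Z_j'/\sqrt{j!\,c^j}$, and the third assertion follows.

For the second assertion, put $\Sigma_r=\sum_{i\notin I}X_i^r$. On $\Omega_n\cap\{G^2+V\le9L\}$,
\[
\Sigma_1=n\Xb+O(L),\qquad\Sigma_2=n(S_n^2+\Xb^2)-V=n+O(\sqrt{nL}).
\]
Consequently,
\begin{align*}
S_n^3Z_3'&=\Sigma_3-3\Xb\Sigma_2+3\Xb^2\Sigma_1-\Xb^3\Sigma_0\\
&=\Sigma_3-3\Sigma_1+O(L)=\sqrt{6n}\,G+O(L).
\end{align*}
Since $|S_n^{-3}-1|\sqrt n\,|G|=O(L)$, the proof is complete. \qed

\section{Remarks and open problems}\label{secrem}

\subsection{Remark (Comparison with the Epps--Pulley test)}
The limit null law gives no warning of the behaviour found above. Let $\varphi_n$ be the empirical characteristic function of $Y_1,\ldots,Y_n$, and consider the Epps--Pulley statistic
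\[
\widetilde T_{n,\beta}=n\int_\RR\big|\varphi_n(t)-\e^{-t^2/2}\big|^2\e^{-(\beta-2)t^2}\dd t.
\]
Put $K_0(s,t)=\e^{st}-1-st-s^2t^2/2$. The Gaussian limit processes belonging to $T_{n,\beta}$ and $\widetilde T_{n,\beta}$ have covariance kernels $\e^{(s^2+t^2)/2}K_0(s,t)$ and $\e^{-(s^2+t^2)/2}K_0(s,t)$, respectively, see \cite{HK} and \cite{HW}. Hence the two statistics have the same limit null law.

Their exact tails are very different. Replacing the $Y_i$ by the $X_i$ changes $\varphi_n(t)$ by at most $|t|(|\Xb|+|S_n-1|)$. Together with (\ref{bern}), this shows that $\PP_0(\widetilde T_{n,\beta}\ge nx)$ is exponentially small for each $x>0$. Under any alternative with finite variance, $\widetilde T_{n,\beta}/n$ has a positive limit \cite{BH}, so the $p$-value of $\widetilde T_{n,\beta}$ decays exponentially.

\subsection{Remark (Approaching the skewness test too fast)}
Assume (\ref{alt}), and let $\beta_n\ge n^\delta$ for some $\delta>0$. Then $p_{n,\beta_n}\to0$ in probability if and only if $\beta_n^{k-3}=o(n)$. Indeed, with $b=2\beta_n$ we have $Q_{n,b}(L)=O(\sqrt n\,b^{-3/2})$ for each fixed $L$. Together with (\ref{Jup}), this shows that $J_n(b)\to\infty$ if and only if $nb^{3-k}\to\infty$. It remains to apply Theorem \ref{thunif}\,a), in which $\omega_n$ may grow arbitrarily slowly.

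In particular, the choices of $\beta_n$ in Theorem \ref{thmain} conflict with each other. The choice given there for $k=3$ or $k=4$ destroys the convergence $p_{n,\beta_n}\to0$ at every alternative with $k\ge5$.

\subsection{Remark (Open problems)}
Theorem \ref{thweights} identifies only the power of $n$. We do not know the exact order of $-\log\inf_{w\in{\cal W}}p_{n,w}$, and compactly supported weights might gain logarithmic factors if $k\ge5$. It would also be of interest to find the analogue of Theorem \ref{thmain} for alternatives with only finitely many moments, and for the multivariate statistics of \cite{HJ} and \cite{HV}.

\end{document}
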